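\documentclass[final,3p,lefttitle,fleqn,12pt]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\def\C{\mathbb C}
\def\Z{\mathbb Z}
\def\PP{\mathbb P}
\def\T{\mathrm T}
\def\cO{\mathcal O}
\def\cI{\mathcal I}
\def\cJ{\mathcal J}
\def\cT{\mathcal T}
\def\cE{\mathcal E}
\def\cB{\mathcal B}
\def\one{\mathbf 1}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\len}{\operatorname{length}}

\begin{document}

\begin{frontmatter}
\title{A Kronecker theorem for square two-level Toeplitz matrices of arbitrary rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A square Toeplitz matrix of rank $r$ is generated by $r$ exponentials, when multiplicities are counted and the nodes $0$ and $\infty$ are allowed. We prove that, in the same sense, every square complex two-level Toeplitz matrix of order $N=n_1n_2$ and rank $r$ is generated by at most $r+8r^2/N$ exponentials. The remainder has the best possible order for $r\ge4\max\{n_1,n_2\}$. For $n_1,n_2\ge3$ it can be omitted up to rank $2(n_1+n_2)-7$, which yields a quasi-direct decomposition, and it cannot be omitted at the next rank. For three or more levels of smallest order $n\ge3$, the corresponding range ends at $2n-1$, and beyond it the remainder can be proportional to $r$. A formula for the Moore-Penrose inverse is deduced.
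\end{abstract}

\begin{keyword}
Multilevel Toeplitz matrix \sep Kronecker theorem \sep Quasi-direct decomposition \sep Moore-Penrose inverse \sep Cactus rank
\MSC[2020] 15B05 \sep 15A09 \sep 14N07
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{S1}

Let $n_1,\dots,n_d\ge2$, $\Omega=\prod_{\nu=1}^d\{0,\dots,n_\nu-1\}$ and $N=n_1\cdots n_d$. A $d$-level Toeplitz matrix of orders $n_1,\dots,n_d$ is a matrix
\[
 T=(a_{i-j})_{i,j\in\Omega}\in\C^{N\times N},
\]
with $\Omega$ ordered lexicographically. Thus every level is square. A decomposition $T=T_1+\dots+T_k$ is called quasi-direct if $\rank T=\rank T_1+\dots+\rank T_k$. Two-level matrices describe convolution of images, and rank-deficient ones are the basis of two-dimensional harmonic retrieval.

For $d=1$, rank deficiency is completely explained by the finite form of Kronecker's theorem (see \cite{HR1984,BZH2026}). Fiedler \cite{F1984} split a singular Hankel matrix quasi-directly into a proper and a degenerate part. Recently, Ban and Hu \cite{BH2026} obtained such a decomposition for all rank-deficient Toeplitz matrices and used it to write down the Moore-Penrose inverse $T^\dag$. These results rest on one fact: the rank equals the number of exponentials needed to generate the entries. Here multiplicities are counted, and the nodes $0$ and $\infty$ produce the degenerate part. This number makes sense for every $d$. We call it the \emph{degree} of $T$ and denote it by $\delta(T)$. In the theory of forms it is known as the scheme length or cactus rank \cite{IK1999,RS2011}.

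For $d\ge2$, the equality of rank and degree persists for infinite matrices \cite{P1982,M2018}; related results for operators on general domains are in \cite{AC2015}. The results for finite matrices need additional hypotheses. One may assume that the rank has already stabilized on a smaller submatrix, as in the flat extension theorem \cite{LM2009} (see also \cite{IK1999}). One may assume that the rank is small. In 2014, Buczy\'nska and Buczy\'nski \cite{BB2014} treated catalecticant matrices of rank $r$ of forms of degree at least $2r$. With Farnik \cite{BBF2024} they extended this to all sufficiently ample embeddings of a projective scheme, without an explicit bound. Finally, one may assume positivity. In 2016, Yang, Xie and Stoica \cite{YXS2016} decomposed positive semidefinite matrices of rank less than $\min n_\nu$. For two levels, the results of \cite{BSV2017,GP2001} enlarge this range to $r\le 2(n_1+n_2)-7$, and Qian and Zhang \cite{QZ2026} give sharp positive semidefinite thresholds for several configurations. For two levels of equal order, all these rank conditions stop at $r=\mathcal O(\sqrt N)$.

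Our main result needs none of these hypotheses. Every two-level Toeplitz matrix of rank $r$ satisfies
\begin{equation}\label{main}
 r\le\delta(T)\le r+\frac{8r^2}{N},
\end{equation}
see Theorem~\ref{thm.all}. Hence Kronecker's theorem is asymptotically exact throughout the range $r=o(N)$. If $n_1,n_2\ge3$ and $r\le2(n_1+n_2)-7$, it is exact, and $T$ is a quasi-direct sum of matrices with one node each, see Theorem~\ref{thm.exact}. Matrices of zeros and ones show that this threshold cannot be raised. They also show that for $4\max\{n_1,n_2\}\le r\le N$ some matrix of rank at most $r$ has $\delta(T)-\rank T\ge r^2/(32N)$, see Theorem~\ref{thm.ex2}.

The estimate \eqref{main} is special to two levels. For any $d$ we prove $\delta(T)=r$ when $r<2\min n_\nu$, see Theorem~\ref{thm.d}. If $d\ge3$ and all $n_\nu\ge3$, this range is the best possible, and beyond it $\delta(T)-r$ can be proportional to $r$ although $r/N$ is arbitrarily small, see Theorem~\ref{thm.ex3}.

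In the proof of \eqref{main}, the role of the first characteristic polynomial is taken by the greatest common divisor of the recurrences of $T$ of a suitable size. It defines a curve of small bidegree $(e_1,e_2)$. The main step shows that this curve, however reducible or nonreduced, can be replaced by finitely many points at a cost of at most $4e_1e_2$. Common divisors are used in a similar way by Davis \cite{D1986}, and the final cut resembles a basic double link \cite{LR1983}. For the exact range we also use an argument of Green and Lazarsfeld \cite{GL1986} with rank two bundles, and the proof of Clifford's inequality for singular curves from \cite{EKS1988}.

Section~\ref{S2} defines the degree and treats small ranks for any number of levels. Section~\ref{S3} contains the two-level theorems, and Section~\ref{S4} applies them to $T^\dag$. The examples are constructed in Section~\ref{S5}, and Section~\ref{S6} collects the conclusions.

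\section{Quasi-direct decompositions of multilevel Toeplitz matrices}\label{S2}

We begin by translating $T$ into a functional on polynomials. Put $\alpha_\nu=n_\nu-1$ and $A=(\alpha_1,\dots,\alpha_d)$. Vectors are compared componentwise. For $D\in\Z^d$, let $R_D$ be the space of forms on $(\PP^1)^d$ of degree $D_\nu$ in the pair $(s_\nu,t_\nu)$. Setting $s_\nu=1$ and $t_\nu=x_\nu$ identifies $R_D$ with the span of the monomials $x^i$, $0\le i\le D$. Define a linear functional $L$ on $R_{2A}$ by
\[
 L(x^{A+k})=a_k,\qquad -A\le k\le A .
\]
The $(i,j)$ entry of $T$ is then $L(x^ix^{A-j})$. For $0\le D\le 2A$ let
\[
 W_D=\{g\in R_D: L(gR_{2A-D})=0\},\qquad r_D=\dim R_D-\dim W_D .
\]
The number $r_D$ is the rank of the rectangular multilevel Toeplitz matrix with the same entries $a_k$ and with $D_\nu+1$ rows at level $\nu$. In particular, $r_D=r_{2A-D}$ and $r_A=\rank T$.

A closed subscheme $Y\subset(\PP^1)^d$ with ideal sheaf $\cI_Y$ \emph{carries} $T$ if $L$ vanishes on $H^0(\cI_Y(2A))$, the space of forms in $R_{2A}$ that vanish on $Y$. We set
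\[
 \delta(T)=\min\{\len Z: Z\text{ is finite and carries }T\}.
\]
A large grid carries every $T$, so the minimum exists. Taking unions shows that $\delta$ is subadditive. Linear substitutions in the pairs $(s_\nu,t_\nu)$ change neither the rank nor the degree.

Let a finite scheme $Z$ carry $T$. Choose forms $\ell_\nu=s_\nu-\theta_\nu t_\nu$ that vanish nowhere on $Z$, and put $\varphi(g)=g/\ell^D\in H^0(\cO_Z)$ for $g\in R_D$, where $\ell^D=\prod_\nu\ell_\nu^{D_\nu}$. Then there is a functional $\lambda$ on the algebra $H^0(\cO_Z)$ such that
\begin{equation}\label{lambda}
 L(gh)=\lambda(\varphi(g)\varphi(h)),\qquad g\in R_D,\quad h\in R_{2A-D}.
\end{equation}
This algebra is a product of local algebras, one for each point $\xi$ of $Z$. Accordingly $T=\sum_\xi T_\xi$, where $T_\xi$ is carried by the component $Z_\xi$. We call the points $\xi$ the \emph{nodes}.

If $\xi\in(\C\setminus\{0\})^d$, the entries of $T_\xi$ have the form $q(k)\xi^k$ with a polynomial $q$. The length needed for such a term is the dimension of the space spanned by $q$ and all its derivatives (cf.\ \cite{M2018}). If $\xi_\nu$ is $0$ or $\infty$, the entries of $T_\xi$ are confined to the $\len Z_\xi$ smallest or largest values of $k_\nu$. For $d=1$, these two kinds of nodes give the proper and the degenerate part in \cite{BH2026}.

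We call $T$ \emph{elementary} if it is carried by a scheme of length $\rank T$ with a single node.

\begin{lemma}\label{lem.basic}
Let $T$ be a $d$-level Toeplitz matrix.
\begin{enumerate}
\item[\rm(a)] $r_D\le\delta(T)$ for $0\le D\le2A$. In particular, $\rank T\le\delta(T)$.
\item[\rm(b)] $\delta(T)=\rank T$ if and only if $T$ is a quasi-direct sum of elementary matrices.
\item[\rm(c)] $r_D\le\rank T$ if $D=(i,\alpha_2,\dots,\alpha_d)$ and $0\le i\le2\alpha_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{lambda}. If $Z$ carries $T$ and has length $\rank T$, then equality holds throughout
\[
 \rank T\le\sum_\xi\rank T_\xi\le\sum_\xi\len Z_\xi .
\]
This gives one half of (b), and subadditivity gives the other.

For (c), write $W_i$ and $r_i$ for $W_D$ and $r_D$, and let $0<i<2\alpha_1$. The kernel of the map $W_i^2\to W_{i+1}$, $(g,g')\mapsto s_1g+t_1g'$, consists of the pairs $(t_1h,-s_1h)$ with $h\in W_{i-1}$. Hence $\dim W_i$ is convex in $i$, and $r_i$ is concave. Since $r_i=r_{2\alpha_1-i}$, the maximum is attained at $i=\alpha_1$.
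\end{proof}

For small ranks, the levels can be treated one after another.

\begin{theorem}\label{thm.d}
Let $T$ be a $d$-level Toeplitz matrix of rank $r<2\min_\nu n_\nu$. Then $\delta(T)=r$, and $T$ is a quasi-direct sum of elementary matrices.
\end{theorem}

\begin{proof}
Write $s,t,\alpha$ for $s_1,t_1,\alpha_1$, and let $\mathcal V$ be the space of forms of degree $(\alpha_2,\dots,\alpha_d)$ in the other variables. The space $H=R_A/W_A$ has dimension $r$ and a nondegenerate symmetric form $\langle g,g'\rangle=L(gg')$. Let $H'$ be the quotient of $R_{A-(1,0,\dots,0)}$ by the subspace of those $h$ with $sh,th\in W_A$, and let $r'=\dim H'$.

We claim that multiplication by some linear form in $s,t$ is an injection $H'\to H$. Suppose not. Give $H^2$ the symplectic form
\[
 [(g_1,g_2),(g_1',g_2')]=\langle g_1,g_2'\rangle-\langle g_2,g_1'\rangle .
\]
The subspace $U=\{(sh,th):h\in H'\}$ is isotropic of dimension $r'$, so $r'\le r$. For $\xi\in\C$, the space $H_\xi=((t-\xi s)H')^\perp$ has dimension at least $r-r'+1$. If $k\in H_\xi$, then $\langle k,g\rangle$ depends only on the restriction of $g$ to $(s,t)=(1,\xi)$. By Lagrange interpolation, the spaces $H_\xi$ for any $n_1$ distinct values of $\xi$ are linearly independent. Hence $n_1(r-r'+1)\le r<2n_1$, so $r'=r$ and $U$ equals its symplectic complement.

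For $k\in H_\xi$, the pair $(k,\xi k)$ lies in this complement and therefore in $U$. Thus $(\eta-\xi)\langle k,k'\rangle=0$ for all $k'\in H_\eta$. Two disjoint sets of $n_1$ values now give two mutually orthogonal subspaces of $H$, each of dimension at least $n_1$. This contradicts $r<2n_1$ and proves the claim.

After a substitution, multiplication by $s$ is injective. The operator $sh\mapsto th$ is then well defined and symmetric on $sH'$. It extends to an operator $\Phi$ on $H$ that is self-adjoint for $\langle\cdot,\cdot\rangle$, because a bilinear form on $sH'\times H$ that is symmetric on $sH'\times sH'$ extends to a symmetric form on $H$. For $v\in\mathcal V$, let $\hat v\in H$ be the class of $s^\alpha v$. The class of $s^{\alpha-i}t^iv$ is $\Phi^i\hat v$, and so
\begin{equation}\label{realize}
 L(x_1^ivv')=\langle\Phi^i\hat v,\hat v'\rangle,\qquad v,v'\in\mathcal V,\quad 0\le i\le2\alpha .
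\end{equation}
Suppose that $\sum_jv_jv_j'=0$. The sequence $\sum_j\langle\Phi^i\hat v_j,\hat v_j'\rangle$ vanishes for $i\le2\alpha$. By the Cayley-Hamilton theorem it satisfies a recurrence of order $r\le2\alpha+1$, so it vanishes for all $i$. Therefore \eqref{realize} extends $L$ to polynomials of any degree in $x_1$. The extended bilinear form factors through $H$ and still has rank $r$.

We did not use that $\mathcal V$ is finite-dimensional, so the argument can be repeated for $x_2,\dots,x_d$. We arrive at a functional on $\C[x_1,\dots,x_d]$ whose bilinear form has rank $r$. The radical of this form is an ideal of codimension $r$ on which the functional vanishes. It defines a scheme of length $r$ that carries $T$.
\end{proof}

\section{The degree of two-level Toeplitz matrices}\label{S3}

Throughout this section $d=2$ and $r=\rank T$. We use standard facts about coherent sheaves \cite{H1977}. Write $\cO$ for the structure sheaf of $\PP^1\times\PP^1$, and put $\one=(1,1)$ and $D\cdot D'=D_1D_2'+D_2D_1'$. The K\"unneth formula gives
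\begin{equation}\label{van}
 H^1(\cO(D))=0\ \text{ if }D\ge-\one,\qquad H^2(\cO(D))=0\ \text{ if }\max\{D_1,D_2\}\ge-1 .
\end{equation}
A \emph{curve} of class $E=(e_1,e_2)$ is the zero scheme $F$ of a nonzero form $f\in R_E$. It may be reducible, nonreduced or empty. The sequence $0\to\cO(-E)\to\cO\to\cO_F\to0$ yields
\begin{align}
 &\chi(\cO_F(D))=D\cdot E+e_1+e_2-e_1e_2,\label{chi}\\
 &H^1(\cO_F(D))=0\quad\text{if }D\ge-\one\text{ and }D_1\ge e_1-1.\label{vanF}
\end{align}

Every closed subscheme $Y\ne\PP^1\times\PP^1$ has an ideal of the form $\cI_Y=f\cI_X$, where $f$ defines a curve $F$ and $X$ is finite. We call $F$ the curve of $Y$. The ideal $\cT\subset\cO_Y$ generated by $f$ is isomorphic to $\cO_X(-E)$, and $\cO_Y/\cT=\cO_F$. Since $\cO_F$ has no nonzero subsheaf with finite support, $\cT$ is the largest such subsheaf of $\cO_Y$.

We say that $Y$ is \emph{admissible} if
\[
 Y\text{ carries }T,\qquad E\le A,\qquad H^1(\cI_Y(A))=0 .
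\]
The last condition means that $R_{A-E}$ maps onto $H^0(\cO_X(A-E))$. Multiplying by forms without zeros on $X$, we obtain
\begin{equation}\label{onto}
 R_D\to H^0(\cO_X(D))\ \text{ is onto for all }D\ge A-E .
\end{equation}
Hence $H^1(\cI_Y(D))=0$ for $D\ge A$, and for these $D$ the space $R_D$ maps onto
\[
 \Gamma_D=H^0(\cO_Y(D)).
\]
In particular, $L$ induces a functional on $\Gamma_{2A}$, again denoted by $L$. For every $D\in\Z^2$ put
\[
 K_D=\{g\in\Gamma_D:L(g\Gamma_{2A-D})=0\}.
\]
The pairing defined by $L$ on $\Gamma_A\times\Gamma_A$ has rank $r$.

In a descending chain of subschemes, first $F$ and then $X$ becomes stationary. So every admissible scheme contains a minimal one. If $Y$ is minimal, then every ideal $\cJ\subset\cO_Y$ satisfies
\begin{equation}\label{min}
 L(H^0(\cJ(2A)))=0\ \text{ and }\ H^1(\cJ(A))=0\quad\Longrightarrow\quad\cJ=0 .
\end{equation}
Indeed, under these two conditions the subscheme $Y'$ defined by $\cJ$ is admissible, by the sequence $0\to\cI_Y\to\cI_{Y'}\to\cJ\to0$.

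For $g\in\Gamma_D$, the annihilator of the restriction $g|_F$ defines a subscheme $F_g\subset F$. Its structure sheaf embeds in $\cO_F(D)$ and so has no nonzero subsheaf with finite support. Hence $F_g$ is a curve. We denote its equation by $f_g$ and its class by $E_g$.

\begin{lemma}\label{lem.min}
Let $Y$ be a minimal admissible scheme.
\begin{enumerate}
\item[\rm(a)] Let $g\in K_D$, and assume that $F_g=F$ or $D+E_g\le A+E$. Then the ideal $\cJ\subset\cO_Y$ generated by $g$ is isomorphic to $\cO_{F_g}(-D)$, and $L$ vanishes on $H^0(\cJ(2A))$.
\item[\rm(b)] If $M\ge0$ and $M_1\ge e_1-1$, then $K_{A-M}=0$.
\item[\rm(c)] Let $M$ be as in {\rm(b)}, and let $\ell\in R_B$ be a non-zero-divisor on $\cO_Y$ that vanishes at a point $p\in Y$. Then some $g\in K_{A+M+B}$ does not vanish at $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) It suffices to show that $f_gg=0$, and that every section of $\cO_{F_g}(2A-D)$ is the restriction of an element of $\Gamma_{2A-D}$. The first fact gives the isomorphism, and the second gives $H^0(\cJ(2A))=g\Gamma_{2A-D}$.

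Suppose that $F_g=F$. The ideal $g\cT$ has finite support, and its sections of degree $2A$ form the space $gH^0(\cT(2A-D))\subset g\Gamma_{2A-D}$. By \eqref{min} this ideal is zero, that is, $fg=0$. Moreover, $\Gamma_{2A-D}$ maps onto $H^0(\cO_F(2A-D))$, because $\cT$ has finite support.

Suppose that $D+E_g\le A+E$. The element $u=f_gg$ belongs to $K_{D+E_g}$ and is a section of $\cT(D+E_g)$, so it is annihilated by $\cI_X$. Since $2A-D-E_g\ge A-E$, \eqref{onto} shows that the sections of degree $2A$ of the ideal generated by $u$ form the space $uR_{2A-D-E_g}$. The functional $L$ vanishes on this space, so $u=0$ by \eqref{min}. Moreover, $R_{2A-D}$ maps onto $H^0(\cO_{F_g}(2A-D))$, because $H^1(\cO(2A-D-E_g))=0$.

(b) Let $g\in K_{A-M}$. Part (a) applies, and $H^1(\cJ(A))=H^1(\cO_{F_g}(M))=0$ by \eqref{vanF}. Thus $g=0$ by \eqref{min}.

(c) Evaluation at $p$ is a nonzero functional on $\Gamma_{A+M+B}$. If it vanishes on $K_{A+M+B}$, it has the form $g\mapsto L(gh)$ with $0\ne h\in\Gamma_{A-M-B}$. For every $u\in\Gamma_{A+M}$ we then have $L(u\ell h)=(u\ell)(p)=0$. So $\ell h\in K_{A-M}=0$, and $h=0$, a contradiction.
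\end{proof}

The next result is the main step. Its bound does not depend on the length of $X$.

\begin{proposition}\label{prop.cut}
Suppose that $T$ has an admissible scheme whose curve has class $(e_1,e_2)$. Then
\[
 \delta(T)\le r+4e_1e_2 .
\]
If $\min\{e_1,e_2\}\le1$, then $\delta(T)=r$.
\end{proposition}

\begin{proof}
Passing to a subscheme does not increase $e_1$ or $e_2$, so we may take the admissible scheme $Y$ to be minimal. Put
\[
 M=(e_1,0),\qquad \varepsilon=M\cdot E=e_1e_2,\qquad w=\dim\Gamma_A .
\]

We first bound $r$ from below. A general form $m\in R_M$ is coprime to $f$ and has no zero on $X$. Multiplication by $m$ is then injective on $\cO_Y$, with a cokernel of length $\varepsilon$. Thus both inclusions $m\Gamma_{A-M}\subset\Gamma_A$ and $m\Gamma_A\subset\Gamma_{A+M}$ have codimension at most $\varepsilon$. By Lemma~\ref{lem.min}(b), the pairing on $\Gamma_{A-M}\times\Gamma_{A+M}$ has rank $\dim\Gamma_{A-M}\ge w-\varepsilon$. Its restriction to $\Gamma_{A-M}\times m\Gamma_A$ has rank at least $w-2\varepsilon$, and it coincides with the pairing on $m\Gamma_{A-M}\times\Gamma_A$. Therefore
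\begin{equation}\label{lower}
 r\ge w-2\varepsilon .
\end{equation}

We now cut $Y$ down to a finite scheme. Choose a point outside $X$ on each irreducible component of $F$. Since $\cO(\one)$ is very ample, a general form of class $\one$ through any one of these points is a non-zero-divisor on $\cO_Y$. By Lemma~\ref{lem.min}(c), a general $g\in K_{A+M+\one}$ vanishes at none of the chosen points. Hence $F_g=F$, and the subscheme $Z\subset Y$ defined by $g$ is finite. By Lemma~\ref{lem.min}(a), $Z$ carries $T$, and \eqref{chi} gives
\[
 \len Z=\chi(\cO_Y(A))-\chi(\cO_F(-M-\one))\le w+2\varepsilon .
\]
Together with \eqref{lower}, this proves the first assertion.

For the second assertion it remains to show that a minimal $Y$ has $e_1\ne1$ and $e_2\ne1$. By symmetry, suppose that $e_1=1$. Then $F$ is the sum of an integral curve $F_0$ of some class $(1,e)$ and of lines of class $(0,1)$. The line of class $(0,1)$ through a general point $p\in F_0$ misses $X$ and is not a component of $F$. Lemma~\ref{lem.min}(c), with $M=0$, provides $g\in K_{A+(0,1)}$ with $g(p)\ne0$. As $F_g$ contains $F_0$, either $F_g=F$ or $E_g+(0,1)\le E$. So Lemma~\ref{lem.min}(a) applies to the nonzero ideal $\cJ$ generated by $g$. But $H^1(\cJ(A))=H^1(\cO_{F_g}(0,-1))=0$ by \eqref{vanF}, which contradicts \eqref{min}.
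\end{proof}

Admissible schemes can be obtained from two recurrences. Let $0\le B\le A$ and $W_B\ne0$, and let $f\in R_E$ be the greatest common divisor of $W_B$. Two general elements of $W_B$ have the form $fg_1,fg_2$ with $g_1,g_2$ coprime. Let $Y$ be the scheme that they define. Its curve is $\{f=0\}$, and the Koszul complex gives exact sequences
\begin{equation}\label{koszul}
 0\to\cO(D+E-2B)\to\cO(D-B)^2\to\cI_Y(D)\to0 .
\end{equation}
For $D=2A$, \eqref{van} shows that $H^0(\cI_Y(2A))=fg_1R_{2A-B}+fg_2R_{2A-B}$. Hence $Y$ carries $T$.

\begin{theorem}\label{thm.all}
Let $T$ be a two-level Toeplitz matrix of order $N=n_1n_2$ and rank $r$. Then
\[
 r\le\delta(T)\le r+\frac{8r^2}{N}.
\]
\end{theorem}

\begin{proof}
The lower bound is Lemma~\ref{lem.basic}(a). Suppose first that $r<N/2$. Let $\beta=\lceil\alpha_1/2\rceil$ and $B=(\beta,\alpha_2)$, so that $\dim R_B=(\beta+1)n_2>N/2$. By Lemma~\ref{lem.basic}(c), $r_B\le r$, and therefore $W_B\ne0$. Take $f$ and $Y$ as above. The first coordinate of $A+E-2B$ is at least $-1$. Hence \eqref{koszul} with $D=A$ and \eqref{van} give $H^1(\cI_Y(A))=0$, and $Y$ is admissible.

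Since $W_B\subset fR_{B-E}$, we have
\[
 r\ge(\beta+1)n_2-(\beta+1-e_1)(n_2-e_2)\ge\max\{e_1n_2,\ e_2(\beta+1)\}.
\]
Thus $e_1e_2\le r^2/((\beta+1)n_2)\le2r^2/N$, and Proposition~\ref{prop.cut} gives the upper bound.

Now let $r\ge N/2$. Lagrange interpolation in $x_2$ writes $T$ as a sum of $2n_2-1$ matrices, each carried by a line of class $(0,1)$. Such a matrix has rank at most $n_1$, and its line is admissible for it. Its degree is at most $n_1$ by Proposition~\ref{prop.cut}. Hence $\delta(T)<2N\le8r^2/N$.
\end{proof}

We next find the range in which no remainder is needed.

\begin{theorem}\label{thm.exact}
Let $T$ be a two-level Toeplitz matrix of orders $n_1,n_2\ge3$ and of rank $r\le2(n_1+n_2)-7$. Then $\delta(T)=r$, and $T$ is a quasi-direct sum of elementary matrices.
\end{theorem}

\begin{proof}
The hypothesis reads $r\le2\alpha_1+2\alpha_2-3$. This is less than $N$, so $W_A\ne0$. Let $f\in R_E$ be the greatest common divisor of $W_A$, with curve $F$. Write $W_A=fW'$, where $W'\subset R_P$ and $P=(p_1,p_2)=A-E$. Then
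\[
 r=\kappa+(\dim R_P-\dim W'),\qquad \kappa=N-\dim R_P=e_1n_2+e_2n_1-e_1e_2 .
\]
The number $\kappa$ increases with $E$ and equals $2\alpha_1+2\alpha_2$ at $E=(2,2)$. Hence $\min\{e_1,e_2\}\le1$. By Proposition~\ref{prop.cut}, it suffices to find an admissible scheme with curve $F$.

If $p_1p_2=0$, two coprime elements of $W'$ involve only one pair of variables and have no common zero. The construction before Theorem~\ref{thm.all}, with $B=A$, then gives $Y=F$. This scheme is admissible because $H^1(\cO(P))=0$.

Let $p_1,p_2\ge1$. From $\min\{e_1,e_2\}\le1$ and $n_1,n_2\ge3$ we get $\kappa\ge2e_1+2e_2$. So $W'$ has codimension at most $2p_1+2p_2-3$ in $R_P$, that is,
\begin{equation}\label{dimW}
 \dim W'\ge\gamma+3,\qquad\gamma=(p_1-1)(p_2-1).
\end{equation}
The linear system $W'$ has no fixed component. By Bertini's theorem, its general member is integral unless the system is composed with a pencil. The pencil is rational by L\"uroth's theorem, so in the exceptional case $W'$ consists of forms of some degree $k\ge2$ in two fixed forms of class $P/k$. Then $\dim W'\le k+1<(k-1)^2+3\le\gamma+3$, contrary to \eqref{dimW}. Hence some $c\in W'$ defines an integral curve $C$. Its arithmetic genus is $\gamma$, and its dualizing sheaf $\omega$ is invertible with $h^0(\omega)=\gamma$.

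The functional $L'=L(f\,\cdot)$ on $R_{A+P}$ vanishes on $cR_A$. By \eqref{van} and Serre duality it is an element of $H^0(\cO_C(A+P))^*=\operatorname{Ext}^1(\cO_C(P),\omega(-A))$, and so it defines an extension
\begin{equation}\label{ext}
 0\to\omega(-A)\to\cE\to\cO_C(P)\to0 .
\end{equation}
The connecting map $H^0(\cO_C(P))\to H^0(\cO_C(A))^*$ sends $g$ to $L'(g\,\cdot)$. Since $R_A$ maps onto $H^0(\cO_C(A))$, this map vanishes on $W'/\C c$. Thus $h^0(\cE)\ge\gamma+2$.

Embed $\det\cE=\omega(-E)$ in $\omega$ by a general form of class $E$. Take a nonzero section $\sigma$ of $\cE$, and let $\cB$ be the kernel of $\sigma\wedge\cdot:\cE\to\omega$. It is a torsion-free sheaf of rank one that contains $\sigma$. The map $\tau\mapsto\tau\wedge\cdot$ from $H^0(\cE)$ to $\operatorname{Hom}(\cB,\omega)=H^1(\cB)^*$ has kernel $H^0(\cB)$. Therefore
\[
 h^0(\cB)+h^1(\cB)\ge\gamma+2 .
\]
Hopf's lemma states that a bilinear map $U\times U'\to U''$ of complex vector spaces without zero divisors, with $U,U'\ne0$, satisfies $\dim U+\dim U'\le\dim U''+1$. Since $C$ is integral, the map $H^0(\cB)\times\operatorname{Hom}(\cB,\omega)\to H^0(\omega)$ has no zero divisors. We conclude that $H^1(\cB)=0$.

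In particular, $\cB$ is not contained in $\omega(-A)$, which embeds in $\omega$. So $\cB$ injects into $\cO_C(P)$, and its image is the twisted ideal of a finite scheme $X\subset C$. The extension \eqref{ext} splits over this image. By the naturality of Serre duality, $L'$ vanishes on $H^0(\cB(A))$. Hence the scheme with ideal $f\cI_X$ carries $T$. Finally, the sequence $0\to\cO\to\cI_X(P)\to\cB\to0$ gives $H^1(\cI_X(P))=0$, so this scheme is admissible.
\end{proof}

Both theorems have consequences that do not mention schemes. By a \emph{$k$-term exponential matrix} we mean a multilevel Toeplitz matrix with entries $a_i=\sum_{j=1}^kc_j\xi_j^{\,i}$, where $c_j\in\C$ and $\xi_j\in(\C\setminus\{0\})^d$.

\begin{corollary}\label{cor.limit}
Let $T$ be a two-level Toeplitz matrix of rank $r$, and let $k=r+\lfloor8r^2/N\rfloor$. Then $T$ is a limit of $k$-term exponential matrices, and $r_D\le k$ for $0\le D\le 2A$. Under the hypotheses of Theorem~\ref{thm.exact} one may take $k=r$.
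\end{corollary}

\begin{proof}
The bound on $r_D$ is Lemma~\ref{lem.basic}(a). Let $Z$ carry $T$ and have length $\delta(T)\le k$. By Fogarty's theorem \cite{F1968}, the Hilbert scheme of subschemes of a given length of a smooth connected projective surface is irreducible. So $Z$ is a limit of sets $Z_m$ of $\delta(T)$ distinct points of $(\C\setminus\{0\})^2$. Along a subsequence, the spaces $H^0(\cI_{Z_m}(2A))$ converge in a Grassmannian to a subspace of $H^0(\cI_Z(2A))$. Their annihilators are spanned by the evaluations at the points of $Z_m$, and they converge to a space that contains $L$.
\end{proof}

\section{A formula for the Moore-Penrose inverse}\label{S4}

Let $T\ne0$ be a $d$-level Toeplitz matrix, and let $Z$ be a scheme of length $z=\delta(T)$ that carries it. We use the notation of \eqref{lambda} and fix a basis $b_1,\dots,b_z$ of $H^0(\cO_Z)$ made of bases of the local algebras. Let $e\in\C^z$ represent the unit, and let $X_\nu$ be the matrix of multiplication by $t_\nu/\ell_\nu$. Put
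\[
 \widehat X_\nu=I_z+\theta_\nu X_\nu,\qquad C=(\lambda(b_jb_k))_{j,k=1}^z .
\]
These matrices are block diagonal, with one block for each node. The element $\varphi(x^i)$, where $x^i\in R_A$, is represented by
\[
 v_i=\prod_{\nu=1}^dX_\nu^{\,i_\nu}\widehat X_\nu^{\,\alpha_\nu-i_\nu}\,e .
\]
Let $V\in\C^{z\times N}$ be the confluent Vandermonde matrix with columns $v_i$, $i\in\Omega$. Let $G=VV^*$, and let $J$ be the flip matrix of order $N$. A bar denotes entrywise conjugation.

\begin{theorem}\label{thm.MP}
With this notation, $T=V^\T CVJ$ and
\begin{equation}\label{MP1}
 T^\dag=JV^*\,\overline C\,\bigl(\overline G\,C\,G\,\overline C\bigr)^{\mathrm D}\,\overline V,
\end{equation}
where $\mathrm D$ denotes the Drazin inverse. If $d=2$ and $\rank T=r$, the order $z$ of $C$ and $G$ is at most $r+8r^2/N$. Under the hypotheses of Theorem~\ref{thm.d} or Theorem~\ref{thm.exact}, $C$ and $G$ are invertible of order $r$, and
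\begin{equation}\label{MP2}
 T^\dag=JV^*G^{-1}C^{-1}\overline G^{\,-1}\,\overline V .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{lambda}, the $(i,j)$ entry of $T$ is $v_i^\T Cv_{A-j}$. This gives the factorization. Since $C$ is symmetric, $T^*=JV^*\overline C\,\overline V$. With $S=\overline GCG\overline C$ we obtain $\overline V\,TT^*=S\overline V$. By Hermite interpolation there is a polynomial $\psi$ such that $\psi(S)=S^{\mathrm D}$ and $\psi(TT^*)=(TT^*)^\dag$. Then
\[
 T^\dag=T^*\psi(TT^*)=JV^*\overline C\,\psi(S)\,\overline V,
\]
which is \eqref{MP1}. The bound on $z$ is Theorem~\ref{thm.all}. If $z=r$, the factorization forces $C$ and $V$ to have rank $r$, and \eqref{MP1} reduces to \eqref{MP2}.
\end{proof}

Once $Z$ is known, $G$ can be found without forming $V$. For commuting $X,\widehat X$ and a matrix $Q$, let $\Sigma_n=\sum_{i<n}P_iQP_i^*$ with $P_i=X^i\widehat X^{n-1-i}$. Then
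\[
 \Sigma_{n+m}=\widehat X^m\Sigma_n(\widehat X^m)^*+X^n\Sigma_m(X^n)^* .
\]
Starting from $Q=ee^*$ and doubling at each level in turn, we obtain $G$ in $\mathcal O(z^3\log N)$ arithmetic operations.

\section{Examples}\label{S5}

The following two families show that the bounds of Sections~\ref{S2} and~\ref{S3} are sharp in the senses stated in the introduction.

\subsection{Two-level matrices of zeros and ones}

\begin{theorem}\label{thm.ex2}
Let $u,v$ be integers with $1\le u\le n_1/3$ and $1\le v\le n_2/3$, and put $w=2un_2+2vn_1-4uv$. Let $a_k=1$ if $k$ is an odd multiple of $(u,-v)$, and $a_k=0$ otherwise. Then
\[
 \rank T\le w-2uv,\qquad\delta(T)\ge w,
\]
and $T$ is not a limit of exponential matrices with fewer than $w$ terms. In particular:
\begin{enumerate}
\item[\rm(a)] If $n_1,n_2\ge3$, some $T$ of rank $2(n_1+n_2)-6$ has $\delta(T)\ge\rank T+2$.
\item[\rm(b)] If $4\max\{n_1,n_2\}\le r\le N$, some $T$ of rank at most $r$ has $\delta(T)\ge\rank T+r^2/(32N)$.
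\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Lambda=\Z\,(2u,-2v)$ and $c=A+(u,-v)$. Then $L(x^ix^j)$ equals $1$ if $i\equiv c-j\pmod\Lambda$, and $0$ otherwise. After permutations, the nonzero part of the matrix of the pairing on $R_D\times R_{2A-D}$ is a direct sum of blocks of ones. Hence $r_D$ is the number of cosets of $\Lambda$ that meet both boxes $[0,D]$ and $c-[0,2A-D]$.

A coset meets a box in a string of consecutive points. Subtracting the number of consecutive pairs from the number of points, we see that a box with $m_1\times m_2$ points, where $m_1\ge2u$ and $m_2\ge2v$, meets exactly
\[
 m_1m_2-(m_1-2u)(m_2-2v)=2um_2+2vm_1-4uv
\]
cosets. This number is $w$ both for $[0,A]$ and for $[0,c]$.

For $D=c$, the second box is $[2u,\alpha_1+u]\times[-2v,\alpha_2-v]$. A point $i\in[0,c]$ lies in it if $i_1\ge2u$. Otherwise $i+(2u,-2v)$ lies in it, because $4u-1\le\alpha_1+u$. Thus $r_c=w$. Lemma~\ref{lem.basic}(a) gives $\delta(T)\ge w$. The assertion on limits follows because $r_c\le k$ is a closed condition that every $k$-term exponential matrix satisfies.

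For $D=A$, the second box is $[u,\alpha_1+u]\times[-v,\alpha_2-v]$. Consider the $uv$ points of $[0,A]$ with $i_1<u$ and $i_2<v$, and the $uv$ points with $i_1>\alpha_1-u$ and $i_2>\alpha_2-v$. Each of them is the only point of its coset in $[0,A]$, and its coset misses the second box. Hence $\rank T\le w-2uv$.

For (a), take $u=v=1$; the rank cannot be smaller than $2(n_1+n_2)-6$, by Theorem~\ref{thm.exact}. For (b), take $u=\lfloor r/(4n_2)\rfloor\ge r/(8n_2)$ and $v=\lfloor r/(4n_1)\rfloor\ge r/(8n_1)$.
\end{proof}

The smallest case is the $9\times9$ matrix with $a_{(1,-1)}=a_{(-1,1)}=1$ and all other $a_k$ equal to zero. It has rank $6$, but it is not a limit of $7$-term exponential matrices.

\subsection{Matrices with three or more levels}

The next construction is modelled on the forms of Perazzo type used in \cite{BB2015}.

\begin{theorem}\label{thm.ex3}
Let $d\ge3$, $n=n_1=\min_\nu n_\nu\ge3$ and $1\le k\le\lfloor n_2/2\rfloor\lfloor n_3/2\rfloor n_4\cdots n_d$. Then there is a $d$-level Toeplitz matrix $T$ with
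\[
 \rank T\le2nk,\qquad\delta(T)\ge2\lfloor4n/3\rfloor k>2nk .
\]
\end{theorem}

\begin{proof}
Take a set $\Pi$ of $k$ points from a grid in $\C^{d-1}$ of size $\lfloor n_2/2\rfloor\times\lfloor n_3/2\rfloor\times n_4\times\dots\times n_d$. By Hermite interpolation, the values and the derivatives $\partial_2,\partial_3$ of a polynomial of degree $(\alpha_2,\dots,\alpha_d)$ in $x_2,\dots,x_d$ can be prescribed freely on $\Pi$. Let $\mu=\lceil2n/3\rceil\le n-1$, and define
\[
 L(h)=\sum_{p\in\Pi}\Bigl([x_1^{\mu-1}]\,\partial_2h(x_1,p)+[x_1^{2\mu-1}]\,\partial_3h(x_1,p)\Bigr),
\]
where $[x_1^j]$ extracts a coefficient. By the product rule, $L$ vanishes on the product of two polynomials that vanish on all the lines $\C\times\{p\}$. Such polynomials form an isotropic subspace of $R_A$ of codimension at most $nk$. Hence $\rank T\le2nk$.

Let $D=(\mu-1,\alpha_2,\dots,\alpha_d)$, and let $U\subset R_D$ consist of the polynomials that vanish on these lines. For $p\in\Pi$, let $h_p$ be a polynomial of degree $(\alpha_2,\dots,\alpha_d)$ that equals $1$ at $p$ and $0$ on the rest of $\Pi$. For $0\le j<2n-\mu$ we have $x_1^jh_p\in R_{2A-D}$ and $j<2\mu$. For $g\in U$,
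\[
 L(g\,x_1^jh_p)=\begin{cases}
 [x_1^{\mu-1-j}]\,\partial_2g(x_1,p),&j<\mu,\\[1mm]
 [x_1^{2\mu-1-j}]\,\partial_3g(x_1,p),&j\ge\mu .
 \end{cases}
\]
These functionals on $U$ are independent. So the matrix $M$ of the pairing on $U\times R_{2A-D}$ has rank at least $(2n-\mu)k=\lfloor4n/3\rfloor k$.

Let a finite scheme $Z$ carry $T$. For $g,g'\in U$, \eqref{lambda} gives $\lambda(\varphi(g)\varphi(g'))=L(gg'\ell^{2A-2D})=0$. On the images under $\varphi$ of bases of $U$ and $R_{2A-D}$, the bilinear form defined by $\lambda$ therefore has a Gram matrix
\[
 \begin{pmatrix}O&M\\M^\T&*\end{pmatrix}.
\]
Its rank is at least $2\rank M$ and at most $\len Z$.
\end{proof}

\section{Conclusions}\label{S6}

For square two-level Toeplitz matrices of order $N$ and rank $r$, the rank determines the number of generating exponentials up to $8r^2/N$. This order is attained once $r\ge4\max\{n_1,n_2\}$. When all orders are at least $3$, the smallest rank of a matrix that is not a quasi-direct sum of elementary matrices is $2(n_1+n_2)-6$ for two levels, and $2\min n_\nu$ for three or more. Below these ranks the Moore-Penrose inverse is given by \eqref{MP2}, and in general by \eqref{MP1}.

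Three questions remain. We have only located the best constant in \eqref{main} between $1/32$ and $8$. For $d\ge3$ we have not proved an upper bound that matches the linear remainder of Theorem~\ref{thm.ex3}. Finally, all our results concern exact arithmetic, and the stable computation of the nodes is not treated here.

\begin{thebibliography}{00}

\bibitem{AC2015} F. Andersson, M. Carlsson, On the Kronecker and Carath\'eodory-Fej\'er theorems in several variables, arXiv:1506.05566.

\bibitem{BH2026} B.H. Ban, Y.J. Hu, A new formula for Moore-Penrose inverses of rank-deficient Toeplitz matrices, arXiv:2611.19945.

\bibitem{BZH2026} B.H. Ban, X.Z. Zhan, Y.J. Hu, On the rational generating functions of Toeplitz matrices, Linear Algebra Appl. 733 (2026) 155--170.

\bibitem{BSV2017} G. Blekherman, R. Sinn, M. Velasco, Do sums of squares dream of free resolutions?, SIAM J. Appl. Algebra Geom. 1 (2017) 175--199.

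\bibitem{BB2014} W. Buczy\'nska, J. Buczy\'nski, Secant varieties to high degree Veronese reembeddings, catalecticant matrices and smoothable Gorenstein schemes, J. Algebraic Geom. 23 (2014) 63--90.

\bibitem{BB2015} W. Buczy\'nska, J. Buczy\'nski, On differences between the border rank and the smoothable rank of a polynomial, Glasg. Math. J. 57 (2015) 401--413.

\bibitem{BBF2024} W. Buczy\'nska, J. Buczy\'nski, {\L}. Farnik, Cactus varieties of sufficiently ample embeddings of projective schemes have determinantal equations, arXiv:2412.00709.

\bibitem{D1986} E.D. Davis, 0-dimensional subschemes of $\PP^2$: new application of Castelnuovo's function, Ann. Univ. Ferrara 32 (1986) 93--107.

\bibitem{EKS1988} D. Eisenbud, J. Koh, M. Stillman, Determinantal equations for curves of high degree, Amer. J. Math. 110 (1988) 513--539.

\bibitem{F1984} M. Fiedler, Quasidirect decompositions of Hankel and Toeplitz matrices, Linear Algebra Appl. 61 (1984) 155--174.

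\bibitem{F1968} J. Fogarty, Algebraic families on an algebraic surface, Amer. J. Math. 90 (1968) 511--521.

\bibitem{GP2001} F.J. Gallego, B.P. Purnaprajna, Some results on rational surfaces and Fano varieties, J. Reine Angew. Math. 538 (2001) 25--55.

\bibitem{GL1986} M. Green, R. Lazarsfeld, On the projective normality of complete linear series on an algebraic curve, Invent. Math. 83 (1986) 73--90.

\bibitem{H1977} R. Hartshorne, Algebraic Geometry, Springer, New York, 1977.

\bibitem{HR1984} G. Heinig, K. Rost, Algebraic Methods for Toeplitz-like Matrices and Operators, Birkh\"auser, Basel, 1984.

\bibitem{IK1999} A. Iarrobino, V. Kanev, Power Sums, Gorenstein Algebras, and Determinantal Loci, Lecture Notes in Math. 1721, Springer, Berlin, 1999.

\bibitem{LM2009} M. Laurent, B. Mourrain, A generalized flat extension theorem for moment matrices, Arch. Math. 93 (2009) 87--98.

\bibitem{LR1983} R. Lazarsfeld, P. Rao, Linkage of general curves of large degree, in: Lecture Notes in Math. 997, Springer, Berlin, 1983, pp. 267--289.

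\bibitem{M2018} B. Mourrain, Polynomial-exponential decomposition from moments, Found. Comput. Math. 18 (2018) 1435--1492.

\bibitem{P1982} S.C. Power, Finite rank multivariable Hankel forms, Linear Algebra Appl. 48 (1982) 237--244.

\bibitem{QZ2026} L. Qian, T. Zhang, Bound entanglement as a trigonometric moment problem, arXiv:2611.24473.

\bibitem{RS2011} K. Ranestad, F.-O. Schreyer, On the rank of a symmetric form, J. Algebra 346 (2011) 340--342.

\bibitem{YXS2016} Z. Yang, L. Xie, P. Stoica, Vandermonde decomposition of multilevel Toeplitz matrices with application to multidimensional super-resolution, IEEE Trans. Inform. Theory 62 (2016) 3685--3701.

\end{thebibliography}
\end{document}
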